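# Minimum k-Cut in Hypergraphs via a Single Potential Function

Claude

*Autonomous unpublished manuscript*

Fix a constant $k\ge 2$, and consider hypergraphs with $n$ vertices and $m$ nonnegatively weighted hyperedges of total size $p$. We give a short, self-contained proof of the two main theorems of Fox, Panigrahi, and Zhang:

- For arbitrary rank, a minimum $k$-cut can be found with high probability in $O(mn^{2k-2}\log^2 n)$ time when $k\ge3$, and in $O(mn^2\log^3 n)$ time when $k=2$.
- For constant rank $r$, it can be found with high probability in $O(p+n^{\max\{r,2k-2\}}\log^2 n)$ time, with $\log^3 n$ in place of $\log^2 n$ when $r=2k-2$.

We run their branching algorithm as a walk on a stack, and use one potential function to bound the expected time until the walk meets an optimal cut. No recurrence has to be solved, and the first theorem needs no data structure beyond an incidence matrix. For $k\ge3$, changing one number in the algorithm improves the first bound to $O(mn^{2k-2}\log n)$.

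## 1 INTRODUCTION

This article simplifies the analysis of branching contractions, the method by which Fox, Panigrahi, and Zhang [5] compute minimum $k$-cuts in hypergraphs. Earlier analyses estimate the length of a run and its probability of success separately, and then combine the two. We bound the time to the first success directly.

### 1.1 Randomized Contractions in Graphs

Karger's algorithm [10] contracts random edges until two vertices are left, and a given minimum cut survives with probability $\Omega(1/n^2)$. Karger and Stein [11] let many trials share their early contractions, which are the safest ones. One run of their recursion takes $O(n^2\log n)$ time and succeeds with probability $\Omega(1/\log n)$. Each estimate comes from its own recurrence, and the second recurrence is nonlinear.

### 1.2 Randomized Contractions in Hypergraphs

Let $H=(V,E)$ be a hypergraph with $n\ge k$ vertices, $m\ge1$ hyperedges, and weights $w(e)\ge0$. Its ***order*** is $|H|=n$, its ***rank*** is $\max_e|e|$, and we write $p=\sum_e|e|$. A ***$k$-cut*** is a set of hyperedges whose deletion leaves at least $k$ components.

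A large hyperedge is risky to contract. Ghaffari, Karger, and Panigrahi [6] and Chandrasekaran, Xu, and Yu [4] therefore choose large hyperedges less often. Fox, Panigrahi, and Zhang [5] sample by weight alone, and compensate by trying the uncontracted hypergraph again with a probability that grows with the size of the sampled hyperedge. Starting from an averaging inequality of [4], their proof for arbitrary rank has four parts:

1. An induction bounds the number of subproblems of each order [5, Lemma 2.2].
2. A second induction, supported by an inequality on binomial sums, bounds the probability of success [5, Theorem 2.3 and Observation 1].
3. A batching argument handles the correlation between the length of a run and its success [5, Lemma 2.4].
4. A special contraction routine has a cost governed by the order of its output [5, Section 3].

### 1.3 Our Results

As in [5], $k$ is a constant. Arithmetic on weights and drawing a random number take unit time. "With high probability" means with probability at least $1-n^{-a}$, for any prescribed constant $a$. The time bounds below hold in the worst case. The first two theorems are Theorems 1.1 and 1.2 of [5].

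**Theorem 1.1.** *For constant $k$, a minimum $k$-cut of a weighted hypergraph can be found with high probability in $O(mn^{2k-2}\log^2 n)$ time if $k\ge3$, and in $O(mn^2\log^3 n)$ time if $k=2$.*

**Theorem 1.2.** *For constants $k,r\ge2$, a minimum $k$-cut of a weighted hypergraph of rank $r$ can be found with high probability in $O(p+n^{2k-2}\log^3 n)$ time if $r=2k-2$, and in $O(p+n^{\max\{r,2k-2\}}\log^2 n)$ time otherwise.*

The new proof also gives a small improvement.

**Theorem 1.3.** *For constant $k\ge3$, a minimum $k$-cut of a weighted hypergraph can be found with high probability in $O(mn^{2k-2}\log n)$ time.*

We do not treat the extension to hedgegraphs in [5, Section 5].

### 1.4 Techniques and Organization

We keep the pending subproblems on a stack. Each has a *stake*, the probability that it will be tried when its turn comes. The key observation is that the stack holds a single chain of contractions, so its total stake is always $O(\log n)$.

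We put a price $F(j)$ on each unit of stake at order $j$, high enough to pay for all the work it generates. If the subproblem still contains a fixed optimal cut, we subtract a rebate of $F(n)$, the price of starting over. Restarts then leave the total price unchanged, and work lowers it in expectation. But the total cannot fall below $-F(n)\cdot O(\log n)$. Hence the expected work before the cut is found is $O(F(n)\log n)$.

This argument, given in Section 2, replaces parts 1–3 above. It also pays for rebuilding the whole hypergraph at every contraction, which removes part 4. Sections 3, 4, and 5 deduce Theorems 1.1, 1.2, and 1.3, respectively.

### 1.5 Related Work

The closest simplification is that of Karger and Williamson [12]. They analyze the algorithm of [5] for graphs and $k=2$, using one recurrence for success and another for time. Chandrasekaran, Chekuri, and Zhu unify several non-branching minimum cut algorithms through polymatroids [2], and adapt the branching rule of [5] to multiple objectives [3]. Neither paper aims at the bounds above. Deterministic algorithms are known for hypergraph minimum cut [13] and for fixed $k$ [1]. For graphs, the exponent $2k-2$ can be improved; see [7].

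Several ingredients of our proof are borrowed, although we prove everything we use. The random process of Section 2 is that of [5], executed depth first and repeated. Lemma 2.1 is the averaging argument of [4], also used in [5]. The product $\binom{j}{k-1}\binom{j-1}{k-1}$ in our price appears in [5, Lemma 2.2], and the sampling scheme of Section 4 adapts those of [5, 11]. The link between branching processes and random walks is classical [9], as is bounding a hitting time by the drift of a potential [8]. To our knowledge, the potential on the stack, the resulting proof, and Theorem 1.3 are new.

## 2 BACKTRACKING CONTRACTIONS

We assume that all weights are positive, since hyperedges of weight zero can be set aside and added to the answer.

A ***contracted hypergraph*** $G$ is given by a partition of $V$, whose parts are the vertices of $G$. Each hyperedge of $H$ keeps its name and weight, and becomes the set of parts that it meets. From now on, $|e|$ is the size of $e$ in $G$. Merging the vertices of $e$ gives the contracted hypergraph $G/e$. We write
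$$j=|G|\qquad\text{and}\qquad i=|G/e|=j-|e|+1,$$
and only consider $G$ with $j\ge k$. The hyperedges of size at least 2 in $G$ then form a $k$-cut of $H$, denoted $\operatorname{cut}(G)$.

Call $e$ ***eligible*** if $2\le|e|\le j-k+1$, that is, if $k\le i<j$. Call $G$ ***terminal*** if it has no eligible hyperedge. A *random eligible hyperedge* is always drawn with probability proportional to its weight.

For eligible $e$, let $z(e)$ be the probability that $e$ meets a uniformly random set of $k-1$ vertices of $G$. With $b_t=\binom{t}{k-1}$, we have
$$1-z(e)=\frac{b_{j-|e|}}{b_j}=\frac{b_{i-1}}{b_j}.\tag{1}$$
A union bound and the inequality $|e|\le2(|e|-1)$ give
$$z(e)\le\frac{(k-1)|e|}{j}\le 2(k-1)\,\frac{j-i}{j}.\tag{2}$$

For the analysis, fix a minimum $k$-cut $C$ of $H$. Call $G$ ***good*** if each of its vertices lies within one component of $H-C$. Then $H$ is good, and if $G$ is good and $e\notin C$, so is $G/e$.

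**Lemma 2.1.** *Let $G$ be good. If $G$ is terminal, then $\operatorname{cut}(G)$ is a minimum $k$-cut. Otherwise, a random eligible hyperedge $e$ satisfies*
$$\Pr[G/e\text{ is good}]\ge \mathbb E[1-z(e)].$$

*Proof.* Let $L$ be the set of hyperedges of size greater than $j-k+1$. There are at least $k$ components of $H-C$, so each consists of at most $j-k+1$ vertices of $G$. Hence $L\subseteq C$. If $G$ is terminal, then $\operatorname{cut}(G)=L$, and the first claim follows.

Otherwise, let $U$ be the set of eligible hyperedges. For a set $A$ of $k-1$ vertices of $G$, let $U_A$ consist of those that meet $A$. Deleting $L\cup U_A$ isolates every vertex of $A$, so this set is a $k$-cut. Therefore
$$w(L)+w(U_A)\ge w(C)\ge w(L)+w(U\cap C).$$
Cancel $w(L)$, divide by $w(U)$, and average over $A$. This gives $\mathbb E[z(e)]\ge\Pr[e\in C]$, which implies the second claim. ∎

If $H$ itself is terminal, we simply output $\operatorname{cut}(H)$. We assume from now on that it is not.

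### 2.1 Algorithm Details

The algorithm maintains a stack of pairs $(G,s)$, where $s\in[0,1]$ is the ***stake*** of $G$. The stack is initially empty.

```
BacktrackingContract(H):
  Repeat the following round forever:
    If the stack is empty, push (H, 1)
    Pop the top pair (G, s)
    If G is terminal, report cut(G)
    Otherwise, with probability s:
      Draw a random eligible hyperedge e of G
      Push (G, z(e)), and then push (G/e, 1)
```

The ***cost of a contraction*** is the time taken to draw $e$, build $G/e$, test whether $G/e$ is terminal, report its cut if so, and eventually discard it. All other work takes constant time per round.

A round that contracts increases the height of the stack by at most two, and every other round decreases it by one. (A round that pushes $(H,1)$ always contracts.) So at any moment, at least a third of the completed rounds have contracted. The running time is therefore at most a constant times the total cost of the contractions made so far.

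### 2.2 Total Stake

**Lemma 2.2.** *After every round, the stakes on the stack sum to at most $1+2(k-1)\ln n$.*

*Proof.* The top stake is at most 1. Every other pair has the form $(G,z(e))$, where $G/e$ is the hypergraph directly above it. By (2) and the inequality $1-x\le\ln(1/x)$, its stake is at most $2(k-1)(\ln|G|-\ln|G/e|)$. These bounds telescope. ∎

### 2.3 Time to Success

**Theorem 2.3.** *Let $h$ be a nonnegative increasing function on $\{k,\dots,n\}$. Suppose that each contraction from order $j$ to order $i$ costs $O(c(j,i))$, where*
$$c(j,i)=b_{j-1}\,b_{i-1}\,\bigl(h(j)-h(i)\bigr).$$
*Then BacktrackingContract first reports a minimum $k$-cut within expected time $O(n^{2k-2}h(n)\log n)$. Consequently, a minimum $k$-cut can be found with high probability in worst-case time $O(n^{2k-2}h(n)\log^2 n)$, apart from initialization.*

*Proof.* Define
$$F(j)=b_j\,b_{j-1}\,h(j),\qquad \varphi(G)=F(|G|)-F(n)\cdot\mathbf 1[G\text{ is good}],\qquad \Phi=\sum_{(G,s)\text{ on the stack}}s\,\varphi(G).$$
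By (1) and $b_i\le b_{j-1}$, every eligible $e$ satisfies
$$F(i)+c(j,i)\le b_{j-1}b_{i-1}h(j)=(1-z(e))\,F(j).$$
Take expectations, and apply Lemma 2.1 to the indicator if $G$ is good. For every nonterminal $G$, good or not, we obtain
$$\mathbb E\bigl[\varphi(G/e)+c(j,i)-(1-z(e))\,\varphi(G)\bigr]\le0.\tag{3}$$

Stop the process as soon as a good terminal hypergraph is on top of the stack. By Lemma 2.1, the next round would report a minimum $k$-cut. Let $K$ be the sum of $c(j,i)$ over the contractions made so far. Whatever the current stack, no step before the stop increases $\Phi+K$ in expectation:

- Pushing $(H,1)$ changes nothing, because $\varphi(H)=0$.
- Popping a terminal $G$ that is not good subtracts $sF(|G|)\ge0$.
- Popping a nonterminal $G$ subtracts $s\varphi(G)$. With probability $s$, we then add $z(e)\varphi(G)+\varphi(G/e)+c(j,i)$. The expected change is $s$ times the left side of (3).

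Initially $\Phi+K=0$. Since $\varphi\ge-F(n)$, Lemma 2.2 shows that after any fixed number of rounds of the stopped process,
$$\mathbb E[K]\le-\mathbb E[\Phi]\le F(n)\bigl(1+2(k-1)\ln n\bigr).$$
By monotone convergence, the same bound holds for the sum $K$ over the entire stopped process. The running time is $O(K)$ and $F(n)\le n^{2k-2}h(n)$, so the first claim follows.

For the second claim, cut off the algorithm at twice this bound on its expected time. By Markov's inequality, it has reported a minimum $k$-cut with probability at least $1/2$. Make $\lceil a\log_2 n\rceil$ independent runs and return the lightest reported cut. Every reported set is a $k$-cut, so this fails with probability at most $n^{-a}$. ∎

## 3 ALGORITHM FOR HYPERGRAPHS OF ARBITRARY RANK

Store each hypergraph on the stack as a pointer to its own incidence matrix, and build the matrix of $G/e$ from scratch. Initialization takes $O(mn)$ time. Every task included in the cost of a contraction takes a constant number of passes over a matrix with at most $mj$ entries, so that cost is $O(mj)$.

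*Proof (of Theorem 1.1).* Take
$$h(j)=m\sum_{t=k}^{j-1}\frac1{b_{t-1}}.$$
For $k\le i<j$, the difference $h(j)-h(i)$ includes the term $m/b_{i-1}$. Thus
$$c(j,i)\ge m\,b_{j-1}\ge m(j-1),\tag{4}$$
where the last step uses $1\le k-1\le j-2$. So Theorem 2.3 applies. Since $b_{t-1}=\Theta(t^{k-1})$ for $t\ge k$, we have $h(n)=O(m\log n)$ if $k=2$ and $h(n)=O(m)$ if $k\ge3$. ∎

## 4 ALGORITHM FOR LOW-RANK HYPERGRAPHS

Now let the rank $r\ge2$ be constant. We store only the hypergraph on top of the stack, and return to earlier ones by undoing contractions. We show that a contraction from order $j$ then costs $O(j^{r-1})$.

### 4.1 Edge Selection and Contraction

Number the vertices of $H$, name each vertex of $G$ by its least member, and keep a list of the current names. For each set $S$ of names with $2\le|S|\le r$, a table entry $W[S]$ holds the total weight of the hyperedges equal to $S$ in $G$. Combining parallel hyperedges in this way does not change the process, because $G/e$ and $z(e)$ depend only on the vertex set of $e$. We also keep the sums $D[v]=\sum_{S:\min S=v}W[S]$. Building the tables takes $O(p+n^r)$ time, and each of the $O(\log n)$ runs starts from a copy made in $O(n^r)$ time.

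*Selection.* If $j<k+r-1$, we inspect the $O(1)$ current table entries directly. Otherwise, every hyperedge of size at least 2 is eligible, so $G$ is terminal exactly when $D[v]=0$ for all current $v$. If it is not terminal, draw $v$ in proportion to $D[v]$. Then draw one of the $O(j^{r-1})$ sets $S$ of current names with $\min S=v$, in proportion to $W[S]$.

*Contraction.* Only the $O(j^{r-1})$ current sets that meet $e$ are affected. Move the weight of each to its image in $G/e$, dropping it if the image is a single vertex, and update $D$ and the list of names. Log the overwritten values, and restore them when $G/e$ is discarded.

*Reporting.* Each hypergraph on the stack has a linked list of the contractions that produced it. This list shares its tail with the list of its parent, so it takes $O(1)$ time to create. A report consists of a pointer to this list and the weight $\sum_vD[v]$. At the very end, we recover the partition and the cut from the best report in $O(n^2+p)$ time.

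### 4.2 Running Time Analysis

*Proof (of Theorem 1.2).* Take $h(j)=\sum_{t=k}^{j}t^{\,r-2k+1}$. Every contraction has $i\ge\max\{k,\,j-r+1\}$, so $b_{j-1}b_{i-1}=\Theta(j^{2k-2})$. Also $h(j)-h(i)\ge j^{\,r-2k+1}$. Hence $c(j,i)=\Omega(j^{r-1})$, and Theorem 2.3 applies with
$$n^{2k-2}h(n)=\begin{cases}O(n^{2k-2})&\text{if } r<2k-2,\\ O(n^{2k-2}\log n)&\text{if } r=2k-2,\\ O(n^{r})&\text{if } r>2k-2.\end{cases}$$
Initialization and the final output add $O(p+n^r\log n)$ time, which is within the claimed bounds. ∎

## 5 SAVING A LOGARITHMIC FACTOR

For $k\ge3$, inequality (4) has a factor of $j$ to spare. We use it to replace the logarithm of Lemma 2.2 by a constant.

*Proof (of Theorem 1.3).* Use the implementation and the function $h$ of Section 3, but push $(G/e,\,i/j)$ instead of $(G/e,1)$. In the proof of Theorem 2.3, redefine
$$\Phi=\sum_{(G,s)\text{ on the stack}}\frac{s\,\varphi(G)}{|G|},\qquad K=\sum_{\text{contractions}}\frac{c(j,i)}{j}.$$
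By (4), $c(j,i)/j\ge mb_{j-1}/j=\Omega(mj)$, so the running time is still $O(K)$.

Restarts and terminal hypergraphs are handled as before. Processing a nonterminal pair $(G,s)$ changes $\Phi+K$ in expectation by
$$s\,\mathbb E\left[\frac{z(e)\varphi(G)}{j}+\frac ij\cdot\frac{\varphi(G/e)}{i}+\frac{c(j,i)}{j}-\frac{\varphi(G)}{j}\right].$$
This is $s/j$ times the left side of (3), and so it is at most zero.

By (2), $z(e)/j\le2(k-1)(1/i-1/j)$. All orders are at least $k$, so telescoping along the stack gives
$$\sum_{(G,s)}\frac{s}{|G|}\le\frac1k+\frac{2(k-1)}{k}<2.$$
Therefore $\mathbb E[K]\le2F(n)=O(mn^{2k-2})$. As before, $O(\log n)$ independent truncated runs find a minimum $k$-cut with high probability. ∎
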